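\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Nmax}{N_{\max}}
\newcommand{\Rp}{\mathcal{R}^{\mathrm{pers}}}
\newcommand{\Rn}{\mathcal{R}^{\text{non-pers}}}
\newcommand{\VoP}{\mathrm{VoP}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Limited Cost of Consistency\\
in Points-Based Rewards Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who runs a ``Buy $N$, Get One Free'' program has good reasons to give all
customers the same threshold $N$, and never to raise it. Hssaine, Hu, and Pike-Burke
showed that both restrictions are cheap: personalization multiplies revenue by at most
$\pi^2/6$, and a greedy maximum likelihood algorithm, as well as a variant that never
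raises the threshold, has $\widetilde O(\sqrt T)$ regret. We give short, self-contained
proofs of these results. The original regret analysis combines Markov chain
concentration, an eigenvalue bound for the design matrix, and a finite-sample theorem
for generalized linear models. We replace all three with a bound on the norm of a
single martingale, after which the argument is deterministic. It yields the same regret
bounds, with the same explicit coefficients, under weaker assumptions and with no
reference to mixing times. The bounds on personalization follow from one exchange of
summation.
\end{abstract}

\noindent\textbf{Key words:} rewards programs, online learning, maximum likelihood,
value of personalization

\section{Introduction}

The punch card is among the most familiar loyalty programs: after $N$ paid purchases,
the next item is free. Customers tend to buy more often as the reward draws near
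\citep{kivetz}, so a low threshold stimulates demand, but it also gives away more
items. The best threshold depends on the customer, and the seller may have to learn it
while the program runs. Yet customers object to unequal terms, and to threshold
increases that devalue the points they hold.

\citet{hhp}, henceforth HHP, measured what the seller loses by avoiding these two
practices. Their main technical theorem is a regret guarantee for a greedy algorithm,
from which they derive a guarantee for a devaluation-free one. Their explanation is
simple: customers explore on the seller's behalf by moving through the redemption
cycle. The proof, which is the only one we know of, is much longer than this
explanation. It bounds each customer's distance from stationarity, proves concentration
for two empirical moments, bounds the stationary variance, converts these into a bound
on the smallest eigenvalue of a design matrix, and then invokes a theorem of
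\citet{li}. This leads us to the following question:

\begin{center}
\emph{Can the guarantees be read directly from the redemption cycle,\\
with no loss in their strength?}
\end{center}

\subsection{Main Contributions}

\paragraph{Learning without mixing.}
Theorem~\ref{thm:regret} implies HHP's guarantees for both the greedy algorithm (their
Theorem~3) and the devaluation-free algorithm (their Theorem~4). We collect the
standardized purchase residuals, state by state, in one vector $W$. A bound on $\|W\|$
then does two jobs. It shows that every state is visited often, because a customer
leaves the states in cyclic order. It also bounds the error of any parameter whose
likelihood is at least that of the true one. The only concentration inequality needed
is a standard one, and we include its short proof.

\paragraph{The value of personalization.}
We also reprove HHP's other principal result (their Theorem~1), including all three
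upper bounds and both tightness claims. We observe that a known argument from
assortment optimization applies, and that it removes the minimax problem and the two
inductions in the original proof.

\paragraph{Paper organization.}
Section~\ref{sec:prelim} sets out the model, and Section~\ref{sec:vop} treats
personalization. Sections~\ref{sec:learning} and~\ref{sec:algs} state the learning
problem and the regret guarantee. Complete proofs are in the two appendices. HHP's
regret lower bound and mixing-loss bound are separate results that we do not revisit.

\subsection{Related Literature}

\paragraph{Rewards programs.}
The model and algorithms are those of HHP, who build on \citet{liu}. We also take from
HHP the interpretation of $N/(N+1)$ as an effective price, the tight instance, the
perturbation bound \eqref{eq:perturb}, and the reduction of regret to a uniform error
bound on revenue. We prove each of the facts we use. For the devaluation-free
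algorithm, that reduction is the usual analysis of successive elimination
\citep{evendar}.

\paragraph{Uniform versus personalized pricing.}
Bounding a revenue ratio by a sum of relative price increments is the argument of
\citet[Theorem~3.2]{bj}; \citet{gb} apply it to personalized pricing. A bound of the
form $K-(K-1)\alpha^{1/(K-1)}$ on this sum appears in \citet[Theorem~1]{bfg}. Our proof
of Theorem~\ref{thm:vop} applies their argument to effective prices.

\paragraph{Likelihood estimation from dependent data.}
The ingredients of our regret proof are classical, and the contribution is their
combination. That transition counts into and out of a state nearly balance is basic to
inference for Markov chains \citep{billingsley}. Passing to square roots of likelihood
ratios is the standard first step in Hellinger analyses of maximum likelihood
\citep{vdg}; see \citet{shekhtman} for recent work on trajectory data. Such analyses
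usually continue with covering numbers, whereas Cauchy--Schwarz suffices here. The
martingale inequality and its proof are due to \citet[Section~3]{pinelis}.

The direct route has a further benefit. Theorem~1 of \citet{li} is stated for a root of
the canonical score equation, with responses that are independent given the covariates.
In a rewards program, consecutive states reveal the responses, and the algorithms
maximize a Bernoulli likelihood with a general link over a compact set. Our proof
treats this estimator and these data as they are, so that theorem need not be adapted.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Technical notation.}
We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm, and we set
$1/0=\infty$ and $1/\infty=0$.

\paragraph{Behavioral model.}
There are $M$ customers of $K$ observable types, a fraction $\rho_k>0$ of them of type
$k$. Let $\rho_{\min}=\min_k\rho_k$. Under a threshold $N\in[\Nmax]$, a customer's
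\emph{state} $\tau\in\{0,\dots,N\}$ is the number of points she still needs. In each
period, given the past and independently of the other customers, a type-$k$ customer
takes the product with probability $\phi_k(\tau)$. We record this decision as
$X\in\{0,1\}$. She pays a unit price if $\tau>0$ and nothing if $\tau=0$, and her next
state is
\begin{equation}\label{eq:cycle}
(\tau-X)\bmod(N+1).
\end{equation}
The function $\phi_k$ is non-increasing. Its limit $\bar\phi_k$ is the purchase
probability when no program is offered, an option denoted by $N=\infty$.

\paragraph{Objective.}
One trip around the cycle brings $N$ payments and spends an expected $1/\phi_k(\tau)$
periods in state $\tau$. By the law of large numbers, the long-run revenue per period
from a type-$k$ customer is
\begin{equation}\label{eq:rev}
R_k(N)=\frac{N}{\sum_{\tau=0}^N 1/\phi_k(\tau)},\qquad R_k(\infty)=\bar\phi_k .
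\end{equation}
(If some $\phi_k(\tau)$ in the sum vanishes, the customer gets stuck and the revenue is
$0$.) A common threshold earns $R(N)=\sum_k\rho_kR_k(N)$ per customer.

\section{The Value of Personalization}\label{sec:vop}

Let $N_k^*$ maximize $R_k$ over $[\Nmax]\cup\{\infty\}$, and label the types so that
$N_1^*\le\dots\le N_K^*$. Define
\[
\Rp=\sum_k\rho_kR_k(N_k^*),\qquad
\Rn=\max_{N\in[\Nmax]\cup\{\infty\}}R(N),\qquad
\VoP=\frac{\Rp}{\Rn}.
\]
In this section we set aside the trivial cases $K=1$ and $\Rn=0$, in which the two
revenues coincide.

\begin{theorem}[HHP, Theorem 1]\label{thm:vop}
Every instance satisfies
\[
\VoP\le\min\Big\{1+\frac1{N_1^*}-\frac1{N_K^*},\ \ K-(K-1)2^{-1/(K-1)},\ \
\frac{\pi^2}{6}\Big\}.
\]
The second bound is attained for $K=2$, and the third is approached as $K\to\infty$.
\end{theorem}

\paragraph{Intuition.}
The effective price $a(n)=n/(n+1)$ rises in steps. The revenue that personalization
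collects on the step from $a(n-1)$ to $a(n)$ is at most a fraction
$1-a(n-1)/a(n)=1/n^2$ of the best uniform revenue, and these fractions sum to
$\pi^2/6$. The proof is in Appendix~\ref{app:vop}.

\section{The Learning Setting}\label{sec:learning}

\paragraph{Behavioral model.}
The seller now knows $\bar\phi_k$ but not $\phi_k$. For $\tau\le\Nmax$ we have
$\phi_k(\tau)=\mu_k(\beta_{k,1}+\beta_{k,2}\tau)$, where $\mu_k:\mathbb R\to[0,1]$ is
known and strictly increasing. The unknown parameter $\beta_k$ lies in a known compact
set $\Theta_k\subset\mathbb R\times(-\infty,0]$. Let $\omega=(1+\Nmax^2)^{-1/2}$.

\begin{assumption}\label{as}
There are known positive constants $\mu_{\min}\le\mu_{\max}\le1$, $L_\mu$ and $\kappa$
such that, for all $k\in[K]$ and $\tau\in\{0,\dots,\Nmax\}$:
\begin{itemize}
\item[(a)] $\mu_{\min}\le\mu_k(b_1+b_2\tau)\le\mu_{\max}$ for all $b\in\Theta_k$;
\item[(b)] $\mu_k$ is $L_\mu$-Lipschitz;
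\item[(c)] $\mu_k$ is differentiable, and $\dot\mu_k(b_1+b_2\tau)\ge\kappa$ whenever
$\|b-\beta_k\|\le\omega$.
\end{itemize}
\end{assumption}

This is HHP's Assumption~1 without its conditions on the second derivative. We write
$r=\mu_{\max}/\mu_{\min}$.

\paragraph{Policies and regret metric.}
We divide a horizon of $T$ periods into $H$ epochs of lengths $T_h=2^{h-1}T_1$; the last
may be cut short. A common threshold $N_h$ is used throughout epoch $h$. A customer who
holds $S$ points starts that epoch in state $\max\{N_h-S,0\}$ and then follows
\eqref{eq:cycle}. Our proof allows arbitrary starting states. As in HHP,
\[
\Reg=M\sum_{h=1}^HT_h\big(\Rn-R(N_h)\big).
\]

\section{Greedy and Devaluation-Free Learning}\label{sec:algs}

\subsection{Algorithm Description}

Suppose that the program is still running at the start of epoch $h\ge2$. For each type
$k$, let $\hat\beta_k$ be any maximizer over $b\in\Theta_k$ of the likelihood
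\[
\prod\mu_k(b_1+b_2\tau)^X\big(1-\mu_k(b_1+b_2\tau)\big)^{1-X},
\]
where the product runs over the type-$k$ observations $(\tau,X)$ of epoch $h-1$. Let
$\hat R_{k,h}$ be \eqref{eq:rev} computed under $\hat\beta_k$, and let
$\hat R_h=\sum_k\rho_k\hat R_{k,h}$. Given tolerances $\Delta_h$, the two algorithms
choose thresholds as follows.

\begin{itemize}
\item \textbf{Greedy} (HHP, Algorithm~1). The threshold $N_1\in[\Nmax]$ is arbitrary,
and $N_h$ maximizes $\hat R_h$ over $[\Nmax]$. For this algorithm, set $c=1$.
\item \textbf{Devaluation-free} (HHP, Algorithm~2). The threshold is
$N_h=\max\mathcal N_h$, where $\mathcal N_1=[\Nmax]$ and
\[
\mathcal N_h=\Big\{N\in\mathcal N_{h-1}:\
\hat R_h(N)\ge\max_{N'\in\mathcal N_{h-1}}\hat R_h(N')-2\Delta_h\Big\}.
\]
For this algorithm, set $c=3$.
\end{itemize}
If $R(\infty)>\hat R_h(N_h)+c\Delta_h$, the algorithm instead \emph{terminates} the
program, and uses the threshold $\infty$ in epoch $h$ and all later epochs.

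\subsection{Regret Guarantee}

We index our constants to match HHP:
\[
C_1=\frac{28\Nmax}{\mu_{\min}},\qquad
C_3=\frac1{\rho_{\min}}\Big(\frac{21\Nmax}{\kappa\omega\mu_{\min}}\Big)^2,\qquad
C_5=\frac{3r^3L_\mu\sqrt{6(1+\Nmax^2)}}{\kappa}\sum_k\sqrt{\rho_k}.
\]

\begin{theorem}\label{thm:regret}
Let Assumption~\ref{as} hold, fix $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:schedule}
T_1\ge\max\Big\{C_1,\ \frac{C_3\log(1/\delta)}M\Big\},\qquad
\Delta_h=C_5\sqrt{\frac{\log(1/\delta)}{MT_{h-1}}}.
\end{equation}
Then, with probability at least $1-2KH\delta$, each algorithm satisfies
\[
\Reg\le MT_1\mu_{\max}
+\frac{6(c+1)\mu_{\max}^3L_\mu\sqrt{3(1+\Nmax^2)}}{\mu_{\min}^3\kappa}
\Big(\sum_{k}\sqrt{\rho_k}\Big)\Big(\sum_{h=2}^H\sqrt{T_h}\Big)\sqrt{M\log(1/\delta)}.
\]
\end{theorem}

\paragraph{Relation to the original statements.}
The coefficient $6(c+1)$ is $12$ for the greedy algorithm and $24$ for the
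devaluation-free one, so these are exactly the bounds in HHP's Theorems~3 and~4. Those
theorems assert that, for some known positive $C_1,\dots,C_5$, the bounds hold with
probability at least $1-7KH\delta$ when $\Delta_h$ is as above and
\[
T_1=\max\Big\{\frac{C_1}{1-2^{-1/\hat t}},\ \frac{C_2+C_3\log(1/\delta)}M,\
\frac{C_4\,\hat t\log(1/\delta)}M\Big\},
\]
where $\hat t$ is any known upper bound on the mixing time. With our $C_1$ and $C_3$,
this $T_1$ satisfies \eqref{eq:schedule} for all positive $C_2$, $C_4$ and $\hat t$.
Both theorems follow. Our $C_5$ is the value chosen in HHP's appendix, while our $C_1$
and $C_3$ differ from the values chosen there. Since $\Reg\le MT$, taking $\delta=1/T$
and the least admissible $T_1$ also recovers their expected regret of
$\widetilde O(\sqrt{MT}+M)$.

\subsection{Proof Outline}

It suffices to estimate revenue to within $\Delta_h$. Consider one type, and an epoch
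with threshold $N$ and $n$ observations. Suppress the dependence on $\delta$ and on the
constants in Assumption~\ref{as}. The residual vector has norm $O(\sqrt n)$, and the
cycle then forces $\Omega(n/N)$ visits to each state. Comparing likelihoods bounds the
error in the purchase probabilities by the ratio of these two quantities,
$O(N/\sqrt n)$. Extrapolating the affine index from $\{0,\dots,N\}$ to larger states
costs a factor $\Nmax/N$, which leaves an error of $O(\Nmax/\sqrt n)$.
Appendix~\ref{app:regret} carries out these four steps.

\section{Conclusion}

The regret guarantees for rewards programs rest on the order in which a customer passes
through the states. Her convergence to stationarity plays no part in the proof, and
neither does concavity of the log-likelihood. One consequence is a milder dependence of
the first epoch on $\Nmax$. With the other model constants fixed,
\eqref{eq:schedule} asks for $MT_1$ of order $M\Nmax+\Nmax^4\log(1/\delta)$, whereas
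HHP's constants and mixing-time bound lead to a term of order $\Nmax^6\log(1/\delta)$.
We leave open their question of whether the factor $\Nmax$ in the leading term of the
regret is necessary.

\appendix

\section{Section~\ref{sec:vop} Omitted Proofs}\label{app:vop}

\begin{proof}[Proof of Theorem~\ref{thm:vop}]
Let $a(N)=N/(N+1)$ and $a(\infty)=1$. By \eqref{eq:rev}, $R_j(N)=a(N)g_j(N)$, where
$g_j(N)$ is the harmonic mean of $\phi_j(0),\dots,\phi_j(N)$ and
$g_j(\infty)=\bar\phi_j$. Since $\phi_j$ is non-increasing with limit $\bar\phi_j$, the
function $g_j$ is non-increasing, including at $\infty$. Put $N_0^*=0$ and
$a_k=a(N_k^*)$. Writing $a_j=\sum_{k\le j}(a_k-a_{k-1})$, and using
$g_j(N_j^*)\le g_j(N_k^*)$ for $j\ge k$, we get
\begin{equation}\label{eq:layers}
\Rp=\sum_{k=1}^K(a_k-a_{k-1})\sum_{j\ge k}\rho_jg_j(N_j^*)
\le\sum_{k=1}^K(a_k-a_{k-1})\frac{R(N_k^*)}{a_k}.
\end{equation}
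Hence $\VoP\le\sum_{k=1}^K(1-a_{k-1}/a_k)$, a sum whose first term is $1$. We bound it
in three ways.
\begin{enumerate}
\item For $k\ge2$, the $k$th term is
$a_{k-1}(1/a_{k-1}-1/a_k)\le1/N_{k-1}^*-1/N_k^*$, and these bounds telescope.
\item The $K-1$ ratios $a_{k-1}/a_k$ with $k\ge2$ have product $a_1/a_K\ge1/2$. By the
AM--GM inequality, their sum is at least $(K-1)2^{-1/(K-1)}$.
\item Since $a(n)-a(n-1)=a(n)/n^2$, the $k$th term is at most the sum of $1/n^2$ over
the integers $n$ with $N_{k-1}^*<n\le N_k^*$. The total is at most $\pi^2/6$.
\end{enumerate}

For tightness, take $\Nmax\ge K$, $\phi_k(\tau)=\mathbf 1\{\tau\le k\}$ for $k<K$, and
$\phi_K\equiv1$. Then $N_k^*=k$ for $k<K$, $N_K^*=\infty$, and $g_k(N_k^*)=1$ for all
$k$. Define the proportions by $\sum_{j\ge k}\rho_j=1/(2a_k)$. Each $N_k^*$ earns
exactly $1/2$ as a common threshold, and any other threshold earns at most
$\rho_K=1/2$. The equality in \eqref{eq:layers} now gives
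$\VoP=\sum_{k<K}1/k^2+1/K$. This equals $3/2$ for $K=2$ and tends to $\pi^2/6$.
\end{proof}

\section{Section~\ref{sec:algs} Omitted Proofs}\label{app:regret}

\subsection{Proof of Theorem~\ref{thm:regret}}

We use the following estimate, which is proved in Appendix~\ref{app:est}.

\begin{lemma}\label{lem:est}
Under the hypotheses of Theorem~\ref{thm:regret}, fix $k\in[K]$ and $2\le h\le H$.
Condition on any history up to the start of epoch $h-1$ for which $N_{h-1}<\infty$. With
probability at least $1-2\delta$,
\[
\max_{N'\in[\Nmax]}\big|\hat R_{k,h}(N')-R_k(N')\big|
\le\frac{7r^3L_\mu\Nmax}{\kappa}\sqrt{\frac{\log(1/\delta)}{\rho_kMT_{h-1}}}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Take a union bound over $k$ and $h$, and sum the estimates with weights $\rho_k$. Since
$7\le3\sqrt6$, with probability at least $1-2KH\delta$ we have
$|\hat R_h-R|\le\Delta_h$ on $[\Nmax]$ whenever $\hat R_h$ is computed. We work on this
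event.

Let $N^*$ maximize $R$ over $[\Nmax]$. The threshold $N_h$ submitted to the termination
test satisfies
\begin{equation}\label{eq:optimism}
R(N^*)\le\hat R_h(N^*)+\Delta_h\le\hat R_h(N_h)+c\Delta_h .
\end{equation}
For the greedy algorithm this is immediate. The devaluation-free algorithm never
discards $N^*$, because $\hat R_h(N^*)\ge R(N)-\Delta_h\ge\hat R_h(N)-2\Delta_h$ for
all $N\in[\Nmax]$. Thus $N_h\in\mathcal N_h$ implies
$\hat R_h(N_h)\ge\hat R_h(N^*)-2\Delta_h$, which gives \eqref{eq:optimism}.

If the algorithm terminates in epoch $h$, then \eqref{eq:optimism} gives
$R(\infty)>R(N^*)$, and no further regret accrues. Otherwise, $R(\infty)$ and $R(N^*)$
are both at most $\hat R_h(N_h)+c\Delta_h\le R(N_h)+(c+1)\Delta_h$. As
$T_h\le2T_{h-1}$, the regret in epoch $h$ is then at most
\[
(c+1)MT_h\Delta_h\le(c+1)\sqrt2\,C_5\sqrt{MT_h\log(1/\delta)}.
\]
The first epoch contributes at most $MT_1\mu_{\max}$. Summing and substituting $C_5$
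gives the stated bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:est}}\label{app:est}

We need a special case of an inequality of \citet{pinelis}, proved in
Appendix~\ref{app:mart}.

\begin{lemma}\label{lem:mart}
Let $Z_1,\dots,Z_n$ be martingale differences in a Euclidean space, with respect to a
filtration $(\mathcal F_i)$. Suppose that $\|Z_i\|\le B$ and
$\E[\|Z_i\|^2\mid\mathcal F_{i-1}]\le1$. If $0<\varepsilon\le1/(12B)$, then
$\mathbb P\big(\|\sum_iZ_i\|>\tfrac32n\varepsilon\big)\le2e^{-n\varepsilon^2}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Drop the index $k$ from $\mu_k$, $\beta_k$ and $\hat\beta_k$. For $\tau\le\Nmax$, let
$p_\tau=\mu(\beta_1+\beta_2\tau)$ and $q_\tau=\mu(\hat\beta_1+\hat\beta_2\tau)$ be the
true and fitted purchase probabilities. Set
\[
N=N_{h-1},\qquad m=\rho_kM,\qquad n=mT_{h-1},\qquad
\varepsilon=\sqrt{\log(1/\delta)/n},\qquad \gamma=\kappa\omega .
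\]
Since $T_{h-1}\ge T_1$, condition \eqref{eq:schedule} gives
\begin{equation}\label{eq:small}
\frac mn\le\frac{\mu_{\min}}{28\Nmax},\qquad
\varepsilon\le\frac{\gamma\mu_{\min}}{21\Nmax}.
\end{equation}
By Assumption~\ref{as}(c), $\dot\mu\ge\kappa$ within distance $\omega$ of
$\beta_1+\beta_2\tau$. As $\mu$ is increasing,
\begin{equation}\label{eq:link}
|\mu(\beta_1+\beta_2\tau+z)-p_\tau|\ge\kappa\min\{|z|,\omega\}
\qquad\text{for all }z\in\mathbb R .
\end{equation}
Because $\mu$ takes values in $[0,1]$, choosing $z=\pm\omega$ shows that
$\gamma\le p_\tau\le1-\gamma$. In particular, $\gamma\le1/2$.

\medskip\noindent\textbf{Step 1: The residual vector.}
List the type-$k$ observations $(\tau_i,X_i)_{i\le n}$ of epoch $h-1$ by period, and in
a fixed order of customers within each period. The earlier observations determine
$\tau_i$, and given them, $X_i$ is Bernoulli with mean $p_{\tau_i}$. With
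$e_0,\dots,e_N$ the standard basis of $\mathbb R^{N+1}$, define
\[
\xi_i=\frac{X_i-p_{\tau_i}}{\sqrt{p_{\tau_i}(1-p_{\tau_i})}},\qquad
W=\sum_{i=1}^n\xi_ie_{\tau_i}.
\]
Each $\xi_i$ has conditional mean $0$ and conditional variance $1$, and
$|\xi_i|\le1/\gamma$. Since $\varepsilon\le\gamma/12$, Lemma~\ref{lem:mart} shows that
$\|W\|\le\frac32n\varepsilon$ with probability at least $1-2\delta$. Assume this from
now on. The rest of the proof is deterministic.

\medskip\noindent\textbf{Step 2: Every state is visited often.}
Let $n_\tau$ count the observations in state $\tau\le N$, and let $s_\tau$ count those
among them with $X_i=1$. Then
\[
|s_\tau-n_\tau p_\tau|=\sqrt{p_\tau(1-p_\tau)}\,|W_\tau|\le\tfrac34n\varepsilon .
\]
By \eqref{eq:cycle}, a customer leaves the states in cyclic order, so her numbers of
departures from any two states differ by at most one. Summing over customers,
$|s_\tau-s_\sigma|\le m$ for all states $\tau,\sigma$. Choose $\sigma$ with
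$n_\sigma\ge n/(N+1)\ge n/(2N)$. By \eqref{eq:small} and $\gamma\le1/2$,
\[
\mu_{\max}n_\tau\ge n_\tau p_\tau\ge n_\sigma p_\sigma-m-\tfrac32n\varepsilon
\ge\frac{n\mu_{\min}}N\Big(\frac12-\frac1{28}-\frac1{28}\Big).
\]
That is, $n_\tau\ge3n/(7rN)$ for every $\tau\le N$.

\medskip\noindent\textbf{Step 3: Comparing likelihoods.}
For $\tau\le N$, write $p_\tau=\sin^2\alpha_\tau$ and
$q_\tau=\sin^2(\alpha_\tau+\theta_\tau)$, with $\alpha_\tau$ and
$\alpha_\tau+\theta_\tau$ in $(0,\pi/2)$. Let $u_\tau=\sin\theta_\tau$. Denote by
$\ell_i$ the likelihood ratio of $\hat\beta$ to $\beta$ at observation $i$. We omit the
subscript $\tau_i$ on the angles. If $X_i=1$, then
$\sqrt{\ell_i}=\sin(\alpha+\theta)/\sin\alpha$ and $\xi_i=\cot\alpha$. If $X_i=0$, then
$\sqrt{\ell_i}=\cos(\alpha+\theta)/\cos\alpha$ and $\xi_i=-\tan\alpha$. In both cases,
the addition formulas give
\[
\sqrt{\ell_i}=\cos\theta+\xi_i\sin\theta .
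\]
Now $\log\ell_i\le2(\sqrt{\ell_i}-1)$ and $2(1-\cos\theta)\ge\sin^2\theta$. Since
$\hat\beta$ maximizes the likelihood over a set containing $\beta$,
\[
0\le\sum_{i=1}^n\log\ell_i\le2\langle u,W\rangle-\sum_{\tau=0}^Nn_\tau u_\tau^2
\le3n\varepsilon\|u\|-\frac{3n}{7rN}\|u\|^2,
\]
where the last inequality uses Cauchy--Schwarz and Steps 1 and 2. Hence
$\|u\|\le7rN\varepsilon$. As $q_\tau-p_\tau=u_\tau\sin(2\alpha_\tau+\theta_\tau)$, we
conclude that
\begin{equation}\label{eq:fit}
|q_\tau-p_\tau|\le7rN\varepsilon\qquad\text{for all }\tau\le N .
\end{equation}

\medskip\noindent\textbf{Step 4: Passing to other thresholds.}
Let $d(\tau)=(\hat\beta_1-\beta_1)+(\hat\beta_2-\beta_2)\tau$. By \eqref{eq:small},
$7rN\varepsilon\le\gamma/3<\kappa\omega$. So \eqref{eq:link} and \eqref{eq:fit} give
$|d(\tau)|\le D:=7rN\varepsilon/\kappa$ for all $\tau\le N$.

Fix $N'\in[\Nmax]$, and let $A$ be the average of $|d|$ over $\{0,\dots,N'\}$. If
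$N'\le N$, then $A\le D$. If $N'=tN$ with $t>1$, then $d(N')=t\,d(N)-(t-1)d(0)$, and
convexity of $|d|$ gives $A\le\frac12(|d(0)|+|d(N')|)\le tD$. In either case,
$A\le D\Nmax/N=7r\Nmax\varepsilon/\kappa$. Finally, with all sums over
$0\le\tau\le N'$, parts (a) and (b) of Assumption~\ref{as} yield
\begin{equation}\label{eq:perturb}
\big|\hat R_{k,h}(N')-R_k(N')\big|
=\frac{N'\,\big|\sum(q_\tau-p_\tau)/(p_\tau q_\tau)\big|}
{\big(\sum1/p_\tau\big)\big(\sum1/q_\tau\big)}
\le\frac{r^2}{N'+1}\sum|q_\tau-p_\tau|\le r^2L_\mu A .
\end{equation}
Substituting the bound on $A$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mart}}\label{app:mart}

\begin{proof}
The function $F(w)=\cosh\|w\|$ is smooth, being a power series in $\|w\|^2$. At $w\ne0$,
its Hessian has radial eigenvalue $\cosh\|w\|$ and tangential eigenvalue
$\sinh\|w\|/\|w\|$; at $0$ it is the identity. All eigenvalues are therefore at most
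$F(w)$. Since $F(w+tz)\le e^{\|z\|}F(w)$ for $t\in[0,1]$, Taylor's theorem gives
\[
F(w+z)\le F(w)+\langle\nabla F(w),z\rangle+\tfrac12e^{\|z\|}\|z\|^2F(w).
\]
Let $Y_i=\frac43\varepsilon(Z_1+\dots+Z_i)$, and apply this with $w=Y_{i-1}$ and
$z=\frac43\varepsilon Z_i$. Here $\|z\|\le1/9$, so $e^{\|z\|}\le9/8$ and
\[
\E[F(Y_i)\mid\mathcal F_{i-1}]
\le\Big(1+\frac12\cdot\frac98\cdot\frac{16}9\varepsilon^2\Big)F(Y_{i-1})
=(1+\varepsilon^2)F(Y_{i-1}).
\]
Thus $\E F(Y_n)\le e^{n\varepsilon^2}$. If $\|\sum_iZ_i\|>\frac32n\varepsilon$, then
$F(Y_n)\ge\frac12e^{2n\varepsilon^2}$, and Markov's inequality completes the proof.
\end{proof}

\end{document}
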